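# A short proof and a sharper form of the coherence error bound for reweighted ℓ₁ reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian, Sun and Zhao bounded the error of one reweighted ℓ₁ step in terms of mutual coherence, assuming bounded noise, a sufficiently sparse signal and a previous estimate that identifies the support. We prove their theorem at full strength in two displays, making explicit a column normalization that their proof uses tacitly. After one coordinate is appended to each term of the measured error, all inner products between the terms are nonnegative, and the bound follows by expanding a square. This is much shorter than the original proof. Relative to the textbook proof for equal weights, it simplifies the derivation of only one step. In the same setting we obtain a smaller constant under a weaker sparsity condition. For regular simplex dictionaries that condition is necessary, and the constant is optimal over feasible vectors whose objective does not exceed that of the true signal.

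*Keywords:* Sparse representation; Weighted ℓ₁ minimization; Mutual coherence; Stable recovery

## 1. Introduction

Sparse reconstruction is widely used to estimate directions of arrival and source powers from array data. Tian, Sun and Zhao [1] approximate the ℓ₀ penalty by a truncated ℓ₁ function, which leads to a sequence of weighted ℓ₁ problems. Their main theoretical result [1, Theorem 2] bounds the error of one such problem once the previous estimate has identified the support.

Several related analyses are available. Let $K$ be the sparsity and $M$ the coherence of a normalized dictionary. For equal weights, Donoho, Elad and Temlyakov [2] proved stability when $K<(1+1/M)/4$, and the proof in [1] adapts theirs. The simplest proof of that result known to us is in Elad's book [3, Chapter 5], which we cite from memory. It extends directly to the weights of [1], so it is the proper benchmark. Tseng [4] and Cai, Xu and Zhang [5] weakened the sparsity condition by longer arguments, and Cai, Wang and Xu [6] reached the sharp condition $K<(1+1/M)/2$; see also [7,8]. Weights derived from a support estimate are studied in [9] through restricted isometries. For coherence results in that setting, see [10] and its references.

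In this paper, we prove the theorem of [1] from the triangle inequality, the Cauchy–Schwarz inequality and one observation about signs. Compared with [1,2], the auxiliary optimization problem and all its parameters disappear. Compared with [3], the entrywise estimates of the Gram matrix also disappear. This last gain is modest: the intermediate inequalities are the known ones, and we have not found a proof that dispenses with any of them. Under the same assumptions on the columns, noise and support, a few more lines improve both the constant and the range of $K$.

Section 2 gives the model and reviews the existing proofs. Section 3 states the bounds, Section 4 tests their limits on exact examples, and Section 5 concludes. The proofs are in the appendices and rely on no cited result.

## 2. Background

### 2.1. Signal model

Let

$$
\mathbf y=\mathbf\Phi\mathbf x_0+\mathbf n,\qquad \|\mathbf n\|_2\le\varepsilon, \tag{1}
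$$

where $\mathbf\Phi=[\boldsymbol\phi_1,\dots,\boldsymbol\phi_Q]\in\mathbb C^{N\times Q}$, and $\mathbf x_0\in\mathbb R^Q$ has support $S$ of size $K\ge1$. We write $\mathbf x_S$ for the vector equal to $\mathbf x$ on $S$ and zero elsewhere. Complex vectors carry the real inner product $\langle\mathbf a,\mathbf b\rangle=\operatorname{Re}(\mathbf a^{\mathrm H}\mathbf b)$. The coherence used in [1] is then

$$
M=\max_{i\ne j}|\langle\boldsymbol\phi_i,\boldsymbol\phi_j\rangle|, \tag{2}
$$

and we read $1/M=\infty$ when $M=0$.

We assume $\|\boldsymbol\phi_q\|_2\ge1$ for every $q$. The statement in [1] mentions no normalization, but its proof uses unit columns in Eq. (49). Section 4 shows that the bound is false if the column norms are unrestricted.

### 2.2. The reweighted reconstruction problem

Fix $\eta\ge\varepsilon$, a threshold $\tau>0$ and a weight ratio $w>0$. The ratio is called $\epsilon$ in [1], where it is at most 1. Given any previous estimate $\hat{\mathbf x}^{(m-1)}$, the next estimate $\hat{\mathbf x}=\hat{\mathbf x}^{(m)}$ is a solution of

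$$
\min_{\mathbf x\in\mathbb R^Q}\ \sum_{q=1}^Q\omega_q|x_q|\quad\text{s.t.}\quad\|\mathbf y-\mathbf\Phi\mathbf x\|_2\le\eta,
\qquad
\omega_q=\begin{cases}w/\tau,&|\hat x_q^{(m-1)}|>\tau,\\ 1/\tau,&\text{otherwise.}\end{cases} \tag{3}
$$

A solution exists, because the objective is a norm and the feasible set is closed and contains $\mathbf x_0$. The support hypothesis of [1], written there as $\mathfrak I=\mathfrak I'$, is

$$
\{q:|\hat x_q^{(m-1)}|>\tau\}=S. \tag{4}
$$

Under (4), the objective is $(w\|\mathbf x_S\|_1+\|\mathbf x_{S^c}\|_1)/\tau$. Since $\mathbf x_0$ is feasible, every solution satisfies

$$
\|\mathbf y-\mathbf\Phi\hat{\mathbf x}\|_2\le\eta,\qquad
w\|\hat{\mathbf x}_S\|_1+\|\hat{\mathbf x}_{S^c}\|_1\le w\|\mathbf x_0\|_1. \tag{5}
$$

### 2.3. Brief analysis of existing proofs

Put $\mathbf h=\hat{\mathbf x}-\mathbf x_0$. The proofs in [1–3] use feasibility to bound $\mathbf\Phi\mathbf h$, and optimality to bound $\mathbf h_{S^c}$ in terms of $\mathbf h_S$. We keep these two standard steps.

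They then subtract the identity from the Gram matrix, take entrywise absolute values and compare with the all-ones matrix. This gives

$$
\|\mathbf\Phi\mathbf h\|_2^2\ge(1+M)\|\mathbf h\|_2^2-M\|\mathbf h\|_1^2. \tag{6}
$$

In [1,2], the error is next split into two blocks and bounded over the possible ratios of their norms. In [3], the Cauchy–Schwarz inequality replaces that stage. The weighted proof in [1] also changes variables and appeals to uniqueness of the minimizer. In total it uses eighteen numbered displays and six auxiliary scalars.

## 3. Error bounds

Throughout, let

$$
\Delta=\varepsilon+\eta,\qquad D_j=1+M-MK(1+w)^j\quad(j=0,1,2).
$$

### 3.1. The bound of Tian, Sun and Zhao

**Theorem 1.** *Consider the model (1) with columns of norm at least 1. Let $\eta\ge\varepsilon$ and $w>0$, and assume (4). If $D_2>0$, then every solution of (3) satisfies*

$$
\|\hat{\mathbf x}^{(m)}-\mathbf x_0\|_2^2\le\frac{\Delta^2}{1+M\bigl(1-K(1+w)^2\bigr)}. \tag{7}
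$$

*In particular, (7) holds when $w\le1$ and $K<(1/M+1)/4$.*

The proof is in Appendix A.

*Remarks.* (i) The last assertion is Theorem 2 of [1]. Its further hypothesis $\tau<\min_{q\in S}x_{0,q}$ is not needed once (4) holds. Uniqueness of the minimizer is not needed either.

(ii) The argument is deterministic. If (4) holds with probability tending to 1 and the other hypotheses are in force, then (7) holds with probability tending to 1. This covers the probabilistic variant in [1].

(iii) For $w=1$ the weights are equal and (4) is unnecessary. We then recover the bound of [2].

### 3.2. A sharper bound

**Theorem 2.** *Consider the model (1) with columns of norm at least 1. Let $\eta\ge\varepsilon$ and $w>0$, and assume (4). If $D_1>0$, that is, $K(1+w)<1+1/M$, then every solution of (3) satisfies*

$$
\|\hat{\mathbf x}^{(m)}-\mathbf x_0\|_2^2\le\frac{1+M-MK(1-w^2)}{\bigl(1+M-MK(1+w)\bigr)^2}\,\Delta^2. \tag{8}
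$$

*The same bound holds for every real vector $\hat{\mathbf x}$ satisfying (5).*

The proof is in Appendix B.

*Remarks.* (i) Put $b=MKw(1+w)$. Then $D_2=D_1-b$, and the numerator in (8) is $D_1+b$. Since $(D_1-b)(D_1+b)\le D_1^2$, the constant in (8) is at most that in (7) whenever $D_2>0$. It is strictly smaller if $M>0$.

(ii) For $w=1$ and $(2K-1)M<1$, the bound becomes

$$
\|\hat{\mathbf x}-\mathbf x_0\|_2\le\frac{\sqrt{1+M}}{1-(2K-1)M}\,\Delta.
$$

This is the sparsity range of [6]. At $M=0.01$ and $K=20$, the factor multiplying $\Delta$ is about 1.65. The corresponding factor is about 2.18 in [2] and 2.59 in [7], whose result also covers approximately sparse signals. We are not aware of an earlier statement of the constant in (8).

### 3.3. Discussion

Appending a coordinate to shift all inner products is a standard device in the study of spherical codes and equiangular lines. Here it yields (6), an inequality found in [2], without matrix estimates.

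The proof of Theorem 2 pairs $\mathbf\Phi\mathbf h$ with $\mathbf\Phi\mathbf h_S$, as is done in [6] and [8, Lemma 3]. We keep $\|\mathbf\Phi\mathbf h_S\|_2$ as the unknown instead of bounding it by a largest eigenvalue, and we then recover the full error from (6).

As in [1], both theorems are conditional on (4). They do not assert that the iteration finds the support.

## 4. Examples

All three examples use the overcomplete dictionary formed by the $Q$ unit vertices of a regular simplex centered at the origin of $\mathbb R^{Q-1}$. Distinct columns have inner product $-M$, where $M=1/(Q-1)$. Hence

$$
\|\mathbf\Phi\mathbf h\|_2^2=M\sum_{i<j}(h_i-h_j)^2. \tag{9}
$$

Let $R=Q-K\ge1$, so that $D_1=M(R-wK)$. The weights are $w/\tau$ on $S$ and $1/\tau$ elsewhere, as under (4).

The first example shows that the constant in (8) cannot be lowered for vectors satisfying (5). Suppose $R>wK$. Let $\mathbf x_0$ equal $2R$ on $S$, and let $\mathbf h$ equal $-R$ on $S$ and $-wK$ elsewhere. Set

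$$
\hat{\mathbf x}=\mathbf x_0+\mathbf h,\qquad \mathbf n=\tfrac12\mathbf\Phi\mathbf h,\qquad \varepsilon=\eta=\|\mathbf n\|_2.
$$

Both relations in (5) hold with equality. Direct calculation and (9) give

$$
\|\mathbf h\|_2^2=KR(R+w^2K),\qquad \Delta^2=MKR(R-wK)^2.
$$

Their ratio is $M(R+w^2K)/D_1^2$, which is the constant in (8). This $\hat{\mathbf x}$ need not minimize (3), so we do not claim that the constant is optimal for exact minimizers.

The second example shows that the condition $D_1>0$ is needed even for exact minimizers. Suppose $R\le wK$. Take $\mathbf n=\mathbf 0$ and $\varepsilon=\eta=0$, and let $\mathbf x_0$ equal 1 on $S$. By (9), subtracting 1 from every coordinate of $\mathbf x_0$ gives another feasible vector. Its objective is $R/\tau$, while that of $\mathbf x_0$ is $wK/\tau$. Thus some minimizer differs from $\mathbf x_0$, although $\Delta=0$.

The last example shows that a normalization is needed. Take $Q>4K$, $w\le1$, $\mathbf n=\mathbf 0$, $\varepsilon=0$ and $\eta>0$. For small $t>0$, the vector $(1-t)\mathbf x_0$ is feasible and has a smaller objective than $\mathbf x_0$, so every minimizer has nonzero error. Now multiply $\mathbf\Phi$, $\mathbf y$ and $\eta$ by $\delta\in(0,1)$. The minimizers are unchanged, and $M$ becomes $\delta^2M$, so the condition $K<(1/M+1)/4$ persists. Yet the right side of (7) tends to zero with $\delta$.

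## 5. Conclusion

For normalized columns, bounded noise and a correctly identified support, the error bound of [1] follows from expanding the squared norm of a sum of vectors with nonnegative inner products. The same vectors give a sharper bound whenever $K(1+w)<1+1/M$, and the regular simplex shows that this condition cannot be relaxed in general.

## Appendix A. Proof of Theorem 1

Let $\mathbf h=\hat{\mathbf x}-\mathbf x_0$. By (1), (5) and the triangle inequality,

$$
\|\mathbf\Phi\mathbf h\|_2\le\Delta,\qquad
\|\mathbf h_{S^c}\|_1\le w\bigl(\|\mathbf x_0\|_1-\|\hat{\mathbf x}_S\|_1\bigr)\le w\|\mathbf h_S\|_1. \tag{10}
$$

The vectors $\mathbf v_q=(h_q\boldsymbol\phi_q,\ \sqrt M\,|h_q|)\in\mathbb C^{N+1}$ satisfy $\langle\mathbf v_i,\mathbf v_j\rangle=h_ih_j\langle\boldsymbol\phi_i,\boldsymbol\phi_j\rangle+M|h_ih_j|\ge0$ for $i\ne j$. Therefore

$$
\begin{aligned}
(1+M)\|\mathbf h\|_2^2&\le\sum_q\|\mathbf v_q\|_2^2\le\Bigl\|\sum_q\mathbf v_q\Bigr\|_2^2\\
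&=\|\mathbf\Phi\mathbf h\|_2^2+M\|\mathbf h\|_1^2\le\Delta^2+M(1+w)^2\|\mathbf h_S\|_1^2.
\end{aligned} \tag{11}
$$

By Cauchy–Schwarz, $\|\mathbf h_S\|_1^2\le K\|\mathbf h\|_2^2$. Hence $D_2\|\mathbf h\|_2^2\le\Delta^2$, which is (7). If $w\le1$ and $K<(1/M+1)/4$, then $D_2\ge1+M-4MK>0$. ∎

## Appendix B. Proof of Theorem 2

Relations (10) and (11) hold for every real $\hat{\mathbf x}$ satisfying (5), whatever the sign of $D_2$. Put $s=\|\mathbf h_S\|_1$ and $\mathbf p=\mathbf\Phi\mathbf h_S$, and note that $D_0\ge D_1>0$.

Cauchy–Schwarz and the nonnegativity of the inner products $\langle\mathbf v_i,\mathbf v_j\rangle$ give

$$
\frac{1+M}{K}\,s^2\le(1+M)\|\mathbf h_S\|_2^2\le\Bigl\|\sum_{q\in S}\mathbf v_q\Bigr\|_2^2=\|\mathbf p\|_2^2+Ms^2.
$$

Rearranging,

$$
s^2\le K\|\mathbf p\|_2^2/D_0. \tag{12}
$$

By (2) and (10), $\langle\mathbf p,\mathbf\Phi\mathbf h_{S^c}\rangle\ge-Ms\|\mathbf h_{S^c}\|_1\ge-Mws^2$. Using (10), (12) and $D_1=D_0-MKw$, we obtain

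$$
\Delta\|\mathbf p\|_2\ge\langle\mathbf p,\mathbf\Phi\mathbf h\rangle\ge\|\mathbf p\|_2^2-Mws^2\ge\frac{D_1}{D_0}\|\mathbf p\|_2^2.
$$

Thus $\|\mathbf p\|_2\le D_0\Delta/D_1$, which also holds when $\mathbf p=\mathbf 0$. Now (12) gives $s^2\le KD_0\Delta^2/D_1^2$, and substitution in (11) yields

$$
(1+M)\|\mathbf h\|_2^2\le\frac{D_1^2+MK(1+w)^2D_0}{D_1^2}\,\Delta^2.
$$

The numerator factors as

$$
(D_0-MKw)^2+MK(1+w)^2D_0=(D_0+MK)(D_0+MKw^2).
$$

Since $D_0+MK=1+M$ and $D_0+MKw^2=1+M-MK(1-w^2)$, dividing by $1+M$ gives (8). ∎
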